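# From Potential Games to Matching Pennies: Unavoidable Frustration in the Two-Community Constant Potts Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Constant Potts Model (CPM) is a potential game, so it has an equilibrium at every resolution. Felipe, Avrachenkov and Menasché call a partition fully robust if it is an equilibrium at all resolutions at once. We show that, with two communities, this requirement cannot always be met even approximately.

**Relative frustration:** There is an absolute constant $\varepsilon_0>0$ and there are graphs of arbitrarily large minimum degree and co-degree in which every bipartition fails by more than $\varepsilon_0$. That is, some node can gain that fraction of its friends, or shed that fraction of its strangers, by moving. The minimum degree and co-degree needed to exclude this on $n$ nodes is $\Theta(\log n)$.

**Absolute frustration:** There are $n$-node graphs in which every bipartition has a node that can gain $n^{1/3-o(1)}$ friends or shed that many strangers.

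**Bisections:** Consequently, the weak Bollobás–Scott bisection conjecture fails by $n^{1/3-o(1)}$. Also, no single error function $o(d)$ guarantees a bisection in which every node of degree $d$ has $d/2-o(d)$ neighbors on its own side.

The main tool is an amplifier with which robust partitions of an undirected graph simulate one-way influence.

**Keywords:** Community Detection, Constant Potts Model, Hedonic Games, Robustness, Frustration, Graph Bisection

## 1. Introduction

A good community contains many of a node's *friends* (neighbors) and few of its *strangers* (non-neighbors). The Constant Potts Model [2], a standard objective for the Leiden algorithm [3], weighs these goals by a resolution $\gamma\in[0,1]$. A node receives $1-\gamma$ for each friend in its community and pays $\gamma$ for each stranger. Felipe, Avrachenkov and Menasché [1] study this model as a hedonic game, and propose to prefer equilibria that do not depend on $\gamma$. We ask how closely that preference can be satisfied.

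Let $G$ be a simple graph on $n$ nodes. Node $i$ has $d_i$ friends and $\hat d_i=n-1-d_i$ strangers.

**Assumption 1 (Number of communities).** There are two communities, either of which may be empty. A partition is a vector $\sigma\in\{-1,1\}^n$.

**Resolution perspective.** Let $\Delta d_i$ and $\Delta\hat d_i$ be the changes in the numbers of friends and strangers in the community of $i$ when $i$ alone switches sides. Its gain is
$$(1-\gamma)\,\Delta d_i-\gamma\,\Delta\hat d_i .$$
For fixed $\gamma$, this is also the change of a global potential, so improving moves lead to an equilibrium [1, 4].

**Robustness perspective.** A partition is *fully robust* if $\Delta d_i\le0$ and $-\Delta\hat d_i\le0$ for every $i$. Parity alone can prevent this, so we allow an error.

**Definition 1 (Approximate robustness).** A partition is *$\varepsilon$-robust* if
$$\Delta d_i\le\varepsilon d_i\quad\text{and}\quad-\Delta\hat d_i\le\varepsilon\hat d_i\qquad\text{for all }i.$$
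Its *frustration* is $\max_i\max\{\Delta d_i,-\Delta\hat d_i\}$, the largest gain of any node at any resolution.

When degrees and co-degrees are large, $\varepsilon$-robustness looks like a weak demand. A random partition satisfies each individual node with overwhelming probability, and each objective taken alone has an exact equilibrium. We show that the demand can nevertheless be impossible to meet.

**Contributions.** All results are for two communities.

- **Failure by a constant factor.** For an absolute constant $\varepsilon_0>0$, no constant lower bound on degrees and co-degrees guarantees an $\varepsilon_0$-robust partition (Theorem 1). The bound required is $\Theta(\log n)$ (Corollary 1).
- **Polynomial frustration.** There are graphs in which every partition has frustration at least $n^{1/3-o(1)}$ (Theorem 2).
- **Degree constraints in bisections.** The weak Bollobás–Scott conjecture fails by $n^{1/3-o(1)}$ (Corollary 3). The guarantee $\Delta d_i=O(\sqrt{d_i\log n})$ of a random bisection is optimal up to a constant, and no function $o(d_i)$ of the degree alone can replace it (Corollary 2).
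- **Simulation of one-way influence.** Approximate robustness can force a set of nodes to control a larger set while feeling only a limited reaction (Proposition 1). Both theorems use this to place a game of the matching-pennies type inside an undirected graph.

**Outline.** Section 2 reviews related work and fixes terminology. Section 3 builds the simulation. Section 4 derives the bounds on frustration, and Section 5 concludes.

## 2. Background and Literature Review

### 2.1. From Robust Partitions to Bisections

A *bisection* is a partition whose sides differ in size by at most one. In a bisection $\Delta d_i+\Delta\hat d_i\in\{0,1,2\}$, so
$$-\Delta\hat d_i\le\Delta d_i\le-\Delta\hat d_i+2. \tag{1}$$
This relation lies behind the result of [1] that an equilibrium for $\gamma=0$ with equal community sizes is fully robust. It also ties robustness to a classical problem.

Without the size constraint, degree conditions are well understood. In a maximum cut, every node has at least half of its neighbors across. Stiebitz's theorem [9] gives nontrivial partitions with $d_i/2-O(1)$ neighbors inside.

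Bollobás and Scott [5] conjectured that every graph has a *bisection* in which each node has at least $(d_i-1)/2$ neighbors across. Ji, Ma, Yan and Yu [6] found counterexamples, and regular ones appeared recently [8]. The *weak Bollobás–Scott conjecture* [6, Conjecture 1.3] replaces $(d_i-1)/2$ by $(d_i-c)/2$ for an absolute constant $c$. Ma and Wu [7] record it as open. They prove that $(1/4-o(1))d_i$ neighbors can be guaranteed, either inside or across.

For the random graph $G(n,1/2)$, bisections that satisfy almost all nodes [10], and indeed all nodes [11], exist with high probability. For arbitrary graphs, Spencer's theorem [12] gives a bisection of frustration $O(\sqrt n)$. Li, Micha, Nikolov and Shah [13] use discrepancy in this way to bound envy in balanced partitions.

### 2.2. From Symmetric to One-Way Influence

Obstructions are known when influence is directed. Thomassen [14] constructed digraphs of arbitrarily large minimum out-degree with no even cycle. In every two-coloring of such a digraph, some node agrees with all its out-neighbors. Azrieli and Shmaya [15] used discrepancy to build games of small individual influence that have no approximate pure equilibrium. The games we simulate in Sections 4.1 and 4.2 are variants of these two ideas.

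The difficulty is that an edge acts on both of its ends. The usual way to imitate one-way influence in a symmetric network is to let the weights decrease along the direction of influence [16]. This cannot be done around a cycle, so we need an amplifier.

Our amplifier has unwanted equilibria, but they are detectable, and we use the two robustness conditions together to exclude them. It comes from a multivalued, piecewise area-preserving map that lays a parallelogram over itself. The picture is reminiscent of symplectic folding [19], although we use no result from that theory.

### 2.3. Terminology

For a node set $W$, write $\sigma(W)=\sum_{i\in W}\sigma_i$. The set is *uniform* if all its nodes have the same sign, and *mixed* otherwise. To *join* two sets is to add all edges between them. Logarithms are in base two.

The *field* of node $i$ is $g_i=\sum_{j\sim i}\sigma_j$, so $\Delta d_i=-\sigma_ig_i$. The node is *$\varepsilon$-stable* if $\sigma_ig_i\ge-\varepsilon d_i$.

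A *block* is an independent set or a clique whose nodes have the same outside neighbors. Its field is the sum of the signs of those neighbors, plus its own signs if it is a clique. We use the following immediate consequence of stability throughout.

> **Block rule.** If a block is mixed and its nodes are $\varepsilon$-stable, then its field is at most $\varepsilon$ times their degree in absolute value. A larger field makes the block uniform, with the sign of the field.

## 3. Simulating One-Way Influence

We begin with a planar construction (Section 3.1) and turn it into a symmetric matrix that amplifies (Section 3.2). We then realize many copies of this matrix in a graph (Sections 3.3 and 3.4), and use robustness to exclude their unwanted states (Section 3.5).

### 3.1. Squeezing a Parallelogram

Let $\omega((q,p),(q',p'))=qp'-pq'$. A *gate* is a pair $(v,\kappa)\in\mathbb Q^2\times\mathbb Q$. It may send a point $\zeta$ to $\zeta+hv$ for any $h\in[-1,1]$ such that
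$$h=\operatorname{sign}\big(\omega(\zeta,v)+\kappa h\big)\quad\text{whenever}\quad\omega(\zeta,v)+\kappa h\ne0. \tag{2}$$
A *run* through a sequence of gates consists of a starting point and admissible values of $h$. The negative of a run is a run. Put
$$\mathcal P=\{(q,p):|p|\le\tfrac12,\ |q+2p|\le7\}.$$

**Lemma 1 (Squeezing).** There are $\rho<1$ and an integer $C_0$ such that, for every $\tau\ge1$, there is a sequence of $3\tau$ gates $(v_j,\kappa_j)$ with the following properties.

1. $1+\sum_j\|v_j\|_\infty\le C_0$.
2. The runs starting in $\mathcal P$ split into three disjoint closed classes, called *good*, *positive* and *negative*. Negation preserves the first class and exchanges the other two.
3. Every good run ends at a point of sup norm at most $C_0\rho^\tau$.
4. From each starting point outside a finite union of lines, there are only finitely many runs.

The idea is to slide the two halves of the region apart and then bring them back so that they overlap.

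*Proof.* One *round* consists of the three gates
$$\big((-6,\tfrac32),\,-9\big),\qquad\big((\tfrac{13}4,0),\,0\big),\qquad\big((-2,1),\,1\big).$$

*First gate.* Here $h_1=\operatorname{clip}((q+4p)/6)$, where $\operatorname{clip}$ is truncation to $[-1,1]$. The map is affine on three polygons that cover $\mathcal P$. Their vertices are $\pm(6,\frac12)$, $\pm(8,-\frac12)$ and $\pm(4,\frac12)$, with images $\pm(0,2)$, $\pm(2,1)$ and $\pm(-2,2)$. The image of $\mathcal P$ therefore lies in
$$\{|q|\le2,\ |p|\le2,\ |q+2p|\le4\}.$$

*Second gate.* Points with $p<0$ move right by $13/4$, and points with $p>0$ move left by $13/4$. Points with $p=0$ move horizontally by at most this amount. The resulting point $(q,p)$ has $|q|\le21/4$ and $|p|\le2$. Moreover,
$$p<0\quad\Longrightarrow\quad q\ge\tfrac54\ \text{ and }\ q+2p\ge-\tfrac34. \tag{3}$$

*Third gate.* The quantity in (2) is $q+2p+h_3$. Call the round positive if $p<0$ and $h_3<1$, negative if $p>0$ and $h_3>-1$, and good otherwise. The good rounds form the closed set
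$$\{p=0\}\cup\{p\le0,\ h_3=1\}\cup\{p\ge0,\ h_3=-1\}.$$
In a positive round, $q+2p+h_3\le0$. With (3), this gives $h_3\le3/4$ and $p\le-1/8$. Hence the positive rounds also form a closed set, and by symmetry so do the negative ones.

A good round ends at $(q-2h_3,\ p+h_3)$. Up to negation, there are three cases.

- If $p<0$ and $h_3=1$, the endpoint lies in $[-\frac34,\frac{13}4]\times[-1,1]$.
- If $p=0$ and $h_3=1$, then $q\ge-1$, and the endpoint lies in $[-3,\frac{13}4]\times\{1\}$.
- If $p=0$ and $|h_3|<1$, then $q=-h_3$, and the endpoint is $(-3h_3,h_3)$.

So good rounds end in $[-\frac{13}4,\frac{13}4]\times[-1,1]=\Lambda\mathcal P$, where
$$\Lambda(q,p)=\big(-\tfrac{13}2p,\ \tfrac17(q+2p)\big).$$
The map $\Lambda$ has determinant $13/14$ and trace $2/7$. Its eigenvalues are non-real, of modulus $\rho=\sqrt{13/14}$, so $\|\Lambda^t\|=O(\rho^t)$.

*Iteration.* For $0\le t<\tau$, let round $t+1$ use the gates $(\Lambda^tv,(13/14)^t\kappa)$. Its runs are the images under $\Lambda^t$ of the runs of the first round, so a good round takes $\Lambda^t\mathcal P$ into $\Lambda^{t+1}\mathcal P$. Call a run good if all its rounds are good. Otherwise give it the type of its first round that is not good. This proves properties 1–3.

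For property 4, note that each gate has finitely many branches, and each branch is a translation or a shear. The only exception occurs when $\kappa=0$ and $\omega(\zeta,v)=0$. The starting points from which such an exception can be reached lie on finitely many lines. ∎

### 3.2. An Amplifier with a Flag

A variable $x_i\in[-1,1]$ with field $g_i$ is *$\theta$-settled* if $x_i=\operatorname{sign}g_i$ whenever $|g_i|>\theta$.

**Lemma 2 (Amplifier).** There are $\theta>0$ and a symmetric rational matrix $Q$, indexed by $0,1,\dots,r+1$, with the following property. Let $x\in[-1,1]^{r+2}$, and suppose that $x_1,\dots,x_r$ are $\theta$-settled for the fields $Qx$. Then:

1. either $|x_1|<1/100$ or $|x_1|>1/2$;
2. $|(Qx)_0|\le1$;
3. if $|x_1|<1/100$ and $x_0=\pm1$, then $x_0\,(Qx)_{r+1}<-100$.

We call $x_0$ the *input*, $x_{r+1}$ the *load*, and $x_1$ the *flag*. When the flag is near zero, a saturated input pushes the load a hundred times harder than it is pushed back, whatever the value of the load.

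*Proof.* Write $a$ for the input and $b$ for the load.

*Step 1: a symmetric system.* Apply Lemma 1 with $\tau$ large, and put $m=3\tau$. Choose rationals $q^*\in(4,5)$ and $p^*\in(\frac14,\frac12)$ such that only finitely many runs start at $(q^*,p^*)$. Choose a rational $\delta\in(C_0\rho^\tau,2C_0\rho^\tau)$ such that none of these runs ends with first coordinate $-\delta$. We take $\tau$ large enough that $\delta<1/(800C_0)$.

Set $v_0=(0,p^*)$, $v_{m+1}=(\delta,0)$ and $\kappa_0=\kappa_{m+1}=0$. Write $v_j=(\alpha_j,\beta_j)$. For $h=(h_0,\dots,h_{m+1})\in[-1,1]^{m+2}$, define
$$\xi=-\sum_j\alpha_jh_j,\qquad\eta=\sum_j\beta_jh_j,\qquad\zeta_i=(\xi,0)+\sum_{j\le i}h_jv_j .$$
Give $h_i$ the field
$$\omega(\zeta_{i-1},v_i)+\kappa_ih_i=-\sum_j\beta_{\min(i,j)}\,\alpha_{\max(i,j)}\,h_j+\kappa_ih_i .$$
The coefficient matrix is symmetric. Up to sign and a diagonal term, it is a single-pair matrix in the sense of [18].

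Write $y=h_0$ and $w=h_{m+1}$. Then $\zeta_0=(\xi,p^*y)$, $\zeta_m=(-\delta w,\eta)$ and $|\eta|\le C_0$. Add symmetric couplings of weight $2C_0\delta$ between $y$ and $w$, weight $2\delta^2$ between $a$ and $w$, and weight $\frac12$ between $b$ and $y$. The fields of $y$ and $w$ become
$$g_y=p^*\xi+2C_0\delta w+\tfrac12b,\qquad g_w=-\delta\eta+2C_0\delta y+2\delta^2a. \tag{4}$$
Call $(a,h,b)$ a *solution* if $|a|,|b|\le1$ and all the $h_i$ are $0$-settled. The solutions form a compact set. In a solution, $h_1,\dots,h_m$ describe a run from $\zeta_0$ to $\zeta_m$.

*Step 2: classifying solutions.* We claim that no solution has $|\xi|=q^*$. By symmetry, suppose that $\xi=q^*$. Since $p^*q^*>1$, we have $g_y>0$, so $y=1$. Then $g_w\ge C_0\delta-2\delta^2>0$, so $w=1$. This gives a run from $(q^*,p^*)$ that ends with first coordinate $-\delta$, contrary to the choice of $\delta$.

Call a solution positive if $\xi>q^*$ and negative if $\xi<-q^*$. If $|\xi|<q^*$, then $\zeta_0\in\mathcal P$, and the solution takes the type of its run. Each type is a compact set of solutions, and the type depends only on $h$. The corresponding sets of vectors $h$ are therefore disjoint compact sets $S_0=-S_0$, $S_+$ and $S_-=-S_+$.

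In a good solution $\|\zeta_m\|_\infty<\delta$, so $|w|<1$ and $|\eta|<\delta$. Hence $g_w=0$. If $a=\pm1$, then (4) gives $ay<-\delta/(2C_0)$.

Now divide all weights by $2\delta^2$. The field of $a$ becomes $w$, which gives property 2. In a good solution with $a=\pm1$, the field of $b$ satisfies
$$a\,g_b=\frac{ay}{4\delta^2}<-\frac1{8C_0\delta}<-100. \tag{5}$$

*Step 3: the flag.* By Tietze's theorem and antisymmetrization, there is a continuous odd function $\Psi$ on the cube with $\Psi=0$ on $S_0$ and $\Psi=1$ on $S_+$.

Linear combinations of functions $\operatorname{clip}(\ell\cdot h+t)$ are uniformly dense in the continuous functions on the cube [17]. The odd part of such a function is an odd, piecewise linear, eventually constant function of $\ell\cdot h$. It is therefore a linear combination of such functions with $t=0$. So there are finitely many rational $c_j$ and rational vectors $\ell_j$ with
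$$\Big|\Psi(h)-\sum_jc_j\operatorname{clip}(\ell_j\cdot h)\Big|\le\frac1{200}\qquad\text{on the cube.}$$

Add variables $z_j$ and a flag $f$, all in $[-1,1]$. For a small rational $\mu>0$, add to the fields the gradient of
$$\mu\sum_j\Big(z_j\,\ell_j\cdot h-\frac{z_j^2}2\Big)+\mu^2\Big(f\sum_jc_jz_j-\frac{f^2}2\Big).$$
This defines $Q$. Put $\theta=\mu^3$. If all variables other than $a$ and $b$ are $\theta$-settled, then
$$z_j=\operatorname{clip}(\ell_j\cdot h)+O(\mu),\qquad f=\operatorname{clip}\Big(\sum_jc_jz_j\Big)+O(\mu),$$
and $h$ is $O(\mu)$-settled for the earlier fields.

Suppose that property 1 or 3 fails along a sequence $\mu\to0$, and pass to a convergent subsequence. In the limit, $(a,h,b)$ is a solution and $|f-\Psi(h)|\le1/200$, with $\Psi(h)\in\{0,\pm1\}$. So property 1 holds eventually. If $|f|<1/100$ along the subsequence, then the limit is good, and the strict inequality (5) eventually gives property 3. This is a contradiction, so every sufficiently small $\mu$ works. ∎

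### 3.3. Collecting Signals

We will need to keep many flags near zero by means of a single constraint. Adding them is not enough, because flags of opposite signs cancel.

Fix a power of two $F\ge2$. Call a set $B$ *clean* if it is uniform or $|\sigma(B)|\le|B|/(16F)$.

Let $2F\mid s$ and $1\le\ell\le F$. A *relay of scale $s$* with $\ell$ inputs consists of independent sets $B_1,\dots,B_{2\ell}$ of sizes
$$|B_j|=s\Big(1+\frac{2\ell-j}{2F}\Big),$$
with consecutive sets joined. Its $i$-th *input* is a set of size $8s$ joined to $B_{2i}$. Its *output* is $B_{2\ell}$, of size $s$. Each output node may have up to $s/4$ further neighbors.

**Lemma 3 (Relay).** Suppose that all nodes of a relay are $\varepsilon$-stable, with $\varepsilon\le1/(64F^2)$. Suppose that inputs $2,\dots,\ell$ are clean, and that input $1$ is clean if inputs $2,\dots,\ell$ are all mixed. Then the output is clean. If the output is mixed, then so is every input.

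*Proof.* We may assume that the output is mixed. All degrees in the relay are at most $12s$, so a field of absolute value at least $s/(2F)$ determines the sign of a node.

A uniform input makes the set joined to it uniform, since the other neighbors of that set contribute at most $4s$.

Suppose that $B_j$ is uniform, and that $B_{j+1}$ has no input or a clean mixed one. Such an input contributes at most $s/(2F)$. If $j+1<2\ell$, the field of $B_{j+1}$ in the direction of $B_j$ is at least
$$|B_j|-|B_{j+2}|-\frac s{2F}=\frac s{2F}.$$
If $j+1=2\ell$, it is at least $s-s/4-s/(2F)\ge s/(2F)$. Thus uniformity passes from $B_j$ to $B_{j+1}$ whenever the input of $B_{j+1}$ is clean or absent.

Since the output is mixed, it follows that $B_2,\dots,B_{2\ell}$ are mixed, and so are all inputs. Then input $1$ is clean, and $B_1$ is mixed too. The block rule at $B_{2i-1}$ gives $|\sigma(B_{2i-2})+\sigma(B_{2i})|\le4\varepsilon s$, where $B_0=\varnothing$. Hence $|\sigma(B_{2\ell})|\le4F\varepsilon s\le s/(16F)$. ∎

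### 3.4. Realizing Amplifiers in a Graph

A *link* in a graph is an ordered pair $(Z,Z')$ of disjoint node sets such that $|Z|$ is a power of $8$ and $|Z'|=8|Z|$.

**Proposition 1 (Simulation).** There are positive integers $D$ and $F_0$, a constant $c_0>0$, and a negative power $\beta$ of $8$ with the following property. Let $H_0$ be a graph with $J$ links, each with $|Z|\ge N$, where $N$ is a power of $8$. Let $F\ge F_0$ be a power of two, and suppose that
$$s:=\beta N\,8^{-\lceil\log_FJ\rceil}\ge2F .$$
Then $H_0$ is an induced subgraph of a graph $H$ with $O(\sum|Z|)$ new nodes, where the sum is over links. Every new node has degree at least $s$. Each link gives $O(|Z|)$ new neighbors to the nodes of $Z\cup Z'$, and old nodes receive no other new neighbors.

There is a set $R$ of $s$ new nodes, the *root*, such that the following holds. If all new nodes are $(c_0/F^2)$-stable and $R$ is mixed, then for every link $(Z,Z')$:

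1. the link contributes at most $65D|Z|$ in absolute value to the field of each node of $Z$;
2. if $Z$ is uniform, the link contributes at least $99D|Z'|$ to the field of each node of $Z'$, in the direction opposite to the sign of $Z$.

This remains true if each root node is given up to $s/4$ additional neighbors.

*Proof.* Fix a link and put $M=|Z'|$. Take $Q$ from Lemma 2, and choose $D$ so that $DQ$ is integral. Let $V_0=Z$ and $V_{r+1}=Z'$, and add independent sets $V_1,\dots,V_r$ of size $M$. Put $Y_i=\sigma(V_i)$ and $x_i=Y_i/|V_i|$.

Let $\tilde Q$ be $DQ$ with row $0$ and column $0$ each multiplied by $8$. Then
$$(\tilde QY)_0=8DM(Qx)_0,\qquad(\tilde QY)_i=DM(Qx)_i\quad(i\ge1). \tag{6}$$

*Couplers.* Since $\tilde Q$ is symmetric and integral, it is a sum of terms $\pm\mathbf 1_S\mathbf 1_S^{\mathsf T}$ with $|S|\in\{1,2\}$. Fix such a sum in which every index occurs. For each term, let $V_S=\bigcup_{i\in S}V_i$ and add a clique $L$ of size $512M$.

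- For a negative term, join $L$ to $V_S$.
- For a positive term, add an independent set $P$ of size $4M$, and join it to $V_S$ and to $L$.

*Signals.* Let $W$ be the flag block $V_1$ or one of the cliques $L$. Add an independent set $B$ of size $\beta M$, the *signal* of $W$. Join it to $W$ and to a new independent set $A$ of size $|W|/8$.

*Relays.* Feed the signals of the link into one relay, with the signal of $V_1$ as the first input. The number of these signals is an absolute constant, and we take $F_0$ at least this large.

Using relays with one input, reduce the output of each link to size $\beta N$. Then combine these $J$ outputs in a tree of relays of depth $\lceil\log_FJ\rceil$. Its last output is $R$.

Each signal or relay output is joined to a set at most a quarter of its size in the next relay, as the definition of a relay permits. A relay has at most half as many nodes as its inputs. The claims about sizes and degrees follow.

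Now suppose that the new nodes are $\varepsilon$-stable, with $\varepsilon=c_0/F^2$. We take $\beta$ and then $c_0$ small. Every new node outside the relays has degree $O(M)$.

*Behavior of a signal.* If $|\sigma(W)|>|W|/2$, then $W$ dominates the field of $B$, so $B$ is uniform.

Suppose instead that $|\sigma(W)|\le|W|/100$. If $A$ is uniform, then $A$ dominates the field of $B$, so $B$ is uniform. If $A$ is mixed, the block rule gives $|\sigma(B)|\le\varepsilon|B|$. In both cases $B$ is clean.

A mixed clique $L$ satisfies $|\sigma(L)|\le4M+\beta M+O(\varepsilon M)\le|L|/100$. So the signal of a clique is always clean, and it is uniform if the clique is uniform.

*Behavior of the couplers.* Suppose that all clique signals of the link are mixed, so that all its cliques are mixed. Write $\approx$ for equality up to $O((\beta+\varepsilon)M)$.

For a negative term, the block rule at $L$ gives $\sigma(L)\approx-\sigma(V_S)$.

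For a positive term, it gives $\sigma(L)\approx-\sigma(P)$, so the field of $P$ is $\approx\sigma(V_S)-\sigma(P)$. Since $|V_S|\le2M$ and $|P|=4M$, a uniform $P$ would be unstable. Thus $P$ is mixed and $\sigma(P)\approx\sigma(V_S)$.

Summing over terms, the link contributes $\approx(\tilde QY)_i$ to the field of each node of $V_i$. By (6) and the block rule, $x_1,\dots,x_r$ are $\theta$-settled for $Qx$. By Lemma 2(1), the signal of $V_1$ is clean.

*Conclusion.* The first relay of every link thus satisfies the hypotheses of Lemma 3. By induction toward the root, so does every other relay. If $R$ is mixed, induction away from the root shows that all signals are mixed.

Hence, in every link, the coupler estimates hold and $|x_1|<1/100$. Properties 1 and 2 follow from (6) and Lemma 2(2)–(3), since $8DM=64D|Z|$. ∎

### 3.5. Robustness Keeps the Root Mixed

Let $H$ be a graph with a nonempty node set $R$. A *completion* of $(H,R)$ adds two sets:

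- a nonempty clique $U$, joined to $V(H)\setminus R$;
- an independent set $I$, joined only to $U$, with $|I|\ge3(|V(H)|+|U|)$.

**Lemma 4 (Completion).** Let $\sigma$ be a partition of a completion of $(H,R)$.

1. If $\sigma$ is $\varepsilon$-robust with $\varepsilon<1/2$, then $R$ is mixed and $|\sigma(U)|\le\varepsilon|U|$.
2. If $\sigma$ has frustration at most $t<\min\{|U|,|R|\}$, then $R$ is mixed and $|\sigma(U)|\le t$.

*Proof.* A node of $I$ has $|I|-1+|V(H)|$ strangers. If $I$ were uniform, the node could shed at least $|I|-1-|V(H)|$ of them, contrary to either hypothesis. So $I$ is mixed.

The friends of a node of $I$ are exactly $U$. The friend condition, applied to nodes of both signs, gives the bound on $|\sigma(U)|$. In particular, $U$ is mixed.

The strangers of a node of $U$ are exactly $R$. The stranger condition, applied to nodes of both signs, gives $|\sigma(R)|<|R|$. ∎

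## 4. Unavoidable Frustration

A *channel of length $T$* consists of independent sets $Z_0,\dots,Z_T$ with $|Z_j|=8^jN$, together with the links $(Z_{j-1},Z_j)$. Its interior sets have no edges in $H_0$.

Suppose that the conclusions of Proposition 1 hold and the interior nodes are $\varepsilon$-stable, for a small absolute $\varepsilon$. Since $99>65$, a uniform $Z_0$ makes $Z_1,\dots,Z_{T-1}$ uniform, with alternating signs. The last link then pushes each node of $Z_T$ with a field of at least $99D|Z_T|$, toward $(-1)^T$ times the sign of $Z_0$.

### 4.1. Relative Frustration

**Theorem 1.** There are absolute constants $\varepsilon_0>0$ and $C\ge1$ such that, for all integers $d\ge1$ and $n\ge2^{4Cd}$, some $n$-node graph has the following properties.

1. Every node has at least $d$ friends and at least $2^{-Cd}n$ strangers.
2. No partition into two communities is $\varepsilon_0$-robust.

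We first describe one-way rules that cannot all be obeyed, in the spirit of [14].

**Lemma 5.** There is a set $X$ of $4^d$ nodes, with a $d$-element set $S_u\subseteq X$ and a sign $e_u$ for each $u\in X$, such that the following holds. For every $\sigma\in\{-1,1\}^X$, there is a node $u$ for which $S_u$ is uniform, with some sign $\chi$, and $\sigma_u=-e_u\chi$.

*Proof.* Let $X$ consist of a reference node $o$ and the internal nodes of a complete binary tree of depth $2d$. Given $\sigma$, walk down from the root, turning left at nodes that agree with $o$ and right otherwise. The leaf reached determines the signs, relative to $\sigma_o$, of the $2d$ nodes on its path.

Assign each leaf to the node at which its path last turns right, or to $o$ if there is no such node. This is a bijection from the leaves to $X$.

For the leaf assigned to $u$, consider $o$ and the nodes of its path, omitting $u$. Among these $2d$ nodes, some $d$ have the same prescribed relative sign. Let them form $S_u$. Choose $e_u$ so that the prescribed sign of $u$ is $-e_u$ times theirs. Every $\sigma$ reaches some leaf, which proves the lemma. ∎

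*Proof of Theorem 1.* By enlarging $C$, we may assume that $d\ge4$ is a power of two. Let $N\ge d$ be a power of $8$, to be chosen below.

*Construction.* Start from the set $X$ of Lemma 5. For each $u\in X$, add a channel of length $T=O(d)$ such that
$$(-1)^T=e_u\qquad\text{and}\qquad64^T\ge400D\,d\,4^d .$$
Attach it as follows.

- Give each node of $Z_0$ its own $200DN$ new neighbors, called *sensors*. Join all these sensors to $S_u$.
- Split $Z_T$ into groups of $d$ nodes, and join each group to its own $|Z_T|$ new nodes, called *drivers*. Join all these drivers to $u$.

Sensors and drivers have degree $d+1$. Node $u$ has $64^TN^2/d$ drivers and at most $4^d\cdot200DN^2$ other neighbors, so drivers make up at least two thirds of its neighbors.

Apply Proposition 1 to this graph, with a constant $F$. There are $2^{O(d)}$ links, so $s\ge2^{-O(d)}N$. Split the root into groups of $d$ nodes, and join each group to its own $s/4$ new nodes. These nodes form a set $R'$ of size $s^2/(4d)$.

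The resulting graph $H$ has at most $2^{C_1d}N^2$ nodes, for an absolute constant $C_1$. Let $N$ be the largest power of $8$ with $8\cdot2^{C_1d}N^2\le n$. If $C$ is large, then $s\ge\max\{4d,2F\}$ and $|R'|\ge2^{-Cd}n$.

Let $G$ be the completion of $(H,R')$ with $|U|=d$ and $n$ nodes in total. All degrees in $H$ and in $G$ are at least $d$. Nodes of $U$ have $|R'|$ strangers, and all other nodes have at least $|I|-1$. This proves property 1.

*Contradiction.* Suppose that $\sigma$ is $\varepsilon_0$-robust. By Lemma 4, $R'$ is mixed and $|\sigma(U)|\le\varepsilon_0d$. Since degrees in $H$ are at least $d$, every node of $H$ is $3\varepsilon_0$-stable in $H$.

A uniform root would make $R'$ uniform, so the root is mixed. Proposition 1 therefore applies if $\varepsilon_0$ is a small absolute constant.

Take $u$ and $\chi$ from Lemma 5. Each sensor in the channel of $u$ has $d$ of its $d+1$ neighbors of sign $\chi$, so it has sign $\chi$. Each node of $Z_0$ has degree $O(N)$ and a field of at least $(200-65)DN$ toward $\chi$. Thus $Z_0$ is uniform with sign $\chi$.

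The channel now pushes $Z_T$ toward $e_u\chi$ with a field of at least $99D|Z_T|$, and the drivers oppose this by at most $|Z_T|$. So $Z_T$ is uniform with sign $e_u\chi$, and hence so are its drivers.

But $\sigma_u=-e_u\chi$. So $u$ disagrees with at least two thirds of its neighbors in $H$, which contradicts its stability. ∎

The exponential dependence of $n$ on $d$ is necessary.

**Corollary 1.** Fix $0<\varepsilon\le\varepsilon_0$. Let $\delta(n)$ be the least integer such that every $n$-node graph with all $d_i,\hat d_i\ge\delta(n)$ has an $\varepsilon$-robust partition into two communities. Then $\delta(n)=\Theta(\log n)$.

*Proof.* For the lower bound, take $d=\lfloor(\log n)/(4C)\rfloor$ in Theorem 1. For the upper bound, suppose that all $d_i,\hat d_i\ge\delta$ and choose independent uniform signs. By Hoeffding's inequality, one of the $2n$ conditions fails with probability at most $4ne^{-\varepsilon^2\delta/2}$. ∎

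Theorem 1 also limits what bisections can achieve when only friends matter.

**Corollary 2.**

1. For every function $\psi(d)=o(d)$, there is a graph in which every bisection has a node with fewer than $d_i/2-\psi(d_i)$ neighbors on its own side.
2. Every $n$-node graph has a bisection with $\Delta d_i=O(\sqrt{d_i\log n})$ for all $i$. Conversely, there is $c>0$ such that, for all large $n$, every bisection of some $n$-node graph has a node with $\Delta d_i>c\sqrt{d_i\log n}$.

*Proof.* By (1), every bisection of the graph in Theorem 1 has a node with
$$\Delta d_i>\varepsilon_0\min\{d_i,\ 2^{-Cd}n\}. \tag{7}$$
This node has $(d_i-\Delta d_i)/2$ neighbors on its own side.

For part 1, choose $d$ so that $2\psi(t)\le\varepsilon_0t$ for all $t\ge d$. Then choose $n$ so large that $2\max_{t\le n}\psi(t)\le\varepsilon_02^{-Cd}n$.

For the lower bound in part 2, take $d=\lfloor(\log n)/(4C)\rfloor$. The minimum in (7) is then at least $\min\{d_i,n^{3/4}\}=\Omega(\sqrt{d_i\log n})$. For the upper bound, pair the nodes, split each pair independently at random, and apply Hoeffding's inequality. ∎

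### 4.2. Absolute Frustration

**Theorem 2.** There is an absolute constant $C$ such that, for every large $n$, there is an $n$-node graph in which every partition into two communities has frustration at least
$$n^{1/3}\,2^{-C\sqrt{\log n}} .$$

Here each channel measures the imbalance of a set and pushes the members of that set the other way. We need sets whose imbalances cannot all be small. The next lemma is a standard estimate of Kashin type [20].

**Lemma 6.** Let $X$ have $k$ elements, with $k$ large, and let $m=100k$. There are $S_1,\dots,S_m\subseteq X$ such that every $\sigma\in\{-1,1\}^X$ with $|\sigma(X)|\le\sqrt k/4$ satisfies
$$\sum_j|\sigma(S_j)|\ge\frac{m\sqrt k}{64},\qquad\sum_j\sigma(S_j)^2\le3mk .$$

*Proof.* Choose the sets independently and uniformly, and fix $\sigma$. Each $r_j=2\sigma(S_j)-\sigma(X)$ is a sum of $k$ independent uniform signs.

The Paley–Zygmund inequality gives $\Pr(|r_j|\ge\sqrt k/2)\ge3/16$. By Hoeffding's inequality, at least $m/8$ indices have $|r_j|\ge\sqrt k/2$, except with probability $e^{-m/128}$. Also $\mathbb E\,e^{r_j^2/(4k)}\le\sqrt2$, so $\sum_jr_j^2\le4mk$ except with probability $(\sqrt2/e)^m$.

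Both probabilities are $o(2^{-k})$, so one choice of sets works for all $\sigma$. The stated bounds follow from $\sigma(S_j)=(r_j+\sigma(X))/2$. ∎

*Proof of Theorem 2.* Let $\Gamma$ be a large integer constant, and let $T$ be an odd constant with $8^T\ge\Gamma^2$. For a large power $N$ of $8$, put
$$k=(\Gamma DN)^2,\qquad m=100k,\qquad W=8^TN .$$

*Construction.* Take $X$ and $S_1,\dots,S_m$ from Lemma 6. For each $j$, add a channel of length $T$, and join both its first and its last set to $S_j$.

Add one more channel of odd length, whose last set has size in $[4mW,256mW)$. Join its first and last sets to all of $X$. We call it the *main channel*.

There are $O(N^2)$ links, and their sizes sum to $O(N^3)$. Apply Proposition 1 with $F=2^{\lceil\sqrt{\log N}\rceil}$. This gives a graph $H$ with $O(N^3)$ nodes and $s\ge N2^{-O(\sqrt{\log N})}$. Set
$$t=\frac{c_0s}{2F^2}\ge N\,2^{-O(\sqrt{\log N})}.$$
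Let $G$ be a completion of $(H,R)$ with $|U|=s$. For every large $n$, we can choose $N=\Theta(n^{1/3})$ and $|I|$ so that $G$ has $n$ nodes.

Suppose that $\sigma$ has frustration at most $t$. By Lemma 4, the root is mixed, and the fields in $H$ satisfy
$$\sigma_ig_i\ge-2t\ge-N\qquad(i\in V(H)). \tag{8}$$
The new nodes have degree at least $s$, so they are $(c_0/F^2)$-stable and Proposition 1 applies. By (8), a uniform first set propagates along its channel.

*The set $X$ is nearly balanced.* Suppose that $|\sigma(X)|\ge100DN$. Then the first set of the main channel is uniform, with the sign of $\sigma(X)$. The last set is uniform with the opposite sign, since $X$ contributes at most $k$ to its field.

A majority node of $X$ then disagrees with at least $4mW$ neighbors, and it has at most $3mW$ others. This contradicts (8). Hence
$$|\sigma(X)|<100DN=100\sqrt k/\Gamma\le\sqrt k/4 . \tag{9}$$

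*Most imbalances are opposed.* Write $\phi_j=\sigma(S_j)$, and call $j$ *regular* if
$$100\sqrt k/\Gamma\le|\phi_j|\le\Gamma\sqrt k .$$
By Lemma 6, the other indices satisfy $\sum|\phi_j|\le103m\sqrt k/\Gamma$.

For regular $j$, the first set of channel $j$ is uniform with the sign of $\phi_j$. The last set is uniform with the opposite sign, because $|\phi_j|\le\Gamma^2DN\le DW$.

*Summing over $X$.* Channel $j$ contributes $\phi_j(\sigma(Z_0)+\sigma(Z_T))$ to $\sum_{u\in X}\sigma_ug_u$. This is at most $-W|\phi_j|/2$ for regular $j$, and at most $2W|\phi_j|$ otherwise. By (9), the main channel contributes $O(mW\sqrt k/\Gamma)$. Lemma 6 now gives
$$\sum_{u\in X}\sigma_ug_u\le-mW\sqrt k\Big(\frac1{128}-O(1/\Gamma)\Big)\le-\frac{mW\sqrt k}{256}$$
for large $\Gamma$. By (8), the same sum is at least $-kN\ge-mW$. This is a contradiction for large $k$. ∎

**Corollary 3.** There is an absolute constant $C$ such that, for every large $n$, there is an $n$-node graph in which every bisection has a node with at most
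$$\frac{d_i}2-n^{1/3}\,2^{-C\sqrt{\log n}}$$
neighbors on the opposite side. In particular, the weak Bollobás–Scott conjecture is false. The same statement holds with "its own side" in place of "the opposite side".

*Proof.* Let $G$ and $t$ be as in the proof of Theorem 2. By (1), every bisection has a node with $\Delta d_i>t$ and $-\Delta\hat d_i>t-2$. The first inequality proves the own-side statement for $G$. The second proves the opposite-side statement for the complement of $G$. ∎

## 5. Conclusion

At a fixed resolution, the potential of the CPM guarantees an equilibrium. Across resolutions, and already with two communities, the guarantee does not survive even approximately. The friend and stranger conditions together can force an undirected graph to behave like a directed one. Frustration can then be a constant fraction of a node's friends or strangers, or as large as $n^{1/3-o(1)}$.

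Several questions remain. We have not optimized $\varepsilon_0$, and we have not treated three or more communities. We have not determined the exponent of worst-case frustration, for which Theorem 2 gives the lower bound $1/3$.

Finally, Corollary 2 excludes a single error function $o(d)$, but it does not settle the version in which the error is fixed first. That version asks whether, for each $\varepsilon>0$, there is a degree threshold such that every graph has a bisection giving each node above the threshold $(1/2-\varepsilon)d_i$ neighbors on its own side. Ma and Wu [7] prove this with $1/4$ in place of $1/2$.
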